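# A Deterministic Polynomial-Time $O(\log k\,\log\log\log k/(\log\log k)^2)$-Approximation for the COST-DISTANCE Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An instance of COST-DISTANCE consists of a connected undirected graph $G=(V,E)$ on $n$ vertices, a root $r$, and a set $S\subseteq V\setminus\{r\}$ of $k$ terminals. Each edge has a cost $c(e)$ and a length $\ell(e)$, and each terminal has a weight $w(t)$. These are arbitrary non-negative rationals. We seek a tree $T$ containing $S\cup\{r\}$ that minimizes $c(T)+\sum_{t\in S}w(t)\ell_T(r,t)$, where $\ell_T$ denotes length along $T$.

Meyerson, Munagala, and Plotkin [12] introduced the problem and gave a randomized $O(\log k)$-approximation based on the matching method of [11]. Chekuri, Khanna, and Naor [4] obtained the same ratio deterministically by means of a flow LP. To our knowledge no better ratio has been published. Gholami and Hajiaghayi [7] recently proved that the LP of [4] has integrality gap $\Omega(\log k)$, so an improvement needs a stronger lower bound on the optimum. The problem is $\Omega(\log\log n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [6]. We give a deterministic polynomial-time algorithm with ratio
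$$O\!\left(\frac{\log k\cdot\log\log\log k}{(\log\log k)^2}\right).$$
The improvement is asymptotic, and we make no attempt to keep the constants small.

**Skipping Levels:** The algorithms of [12, 4] merge terminals into centers in $O(\log k)$ levels, and each level may cost as much as the optimum. We buy subgraphs that let most centers skip their merge. A subgraph at level $i$ serves centers at many lower levels $j$ at once, and a greedy search finds one that serves level $j$ with efficiency about $\log\log k/(i-j)$. Summing over $i$ gains a second factor of $\log\log k$.

A direct implementation of this search takes quasi-polynomial time. We reach polynomial time by treating two kinds of regions of the optimal tree separately. Along a long path, a single metric applies at all levels. Its balls grow slowly at most levels, so there are few waypoints to enumerate. Away from long paths we can afford a loss polynomial in $\log\log k$, and sparse covers suffice.

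**Earlier Techniques:** Lemma 2.1 is the recursive greedy method of Chekuri and Pál [5], with weights that depend on depth. Saving one factor of $\log\log k$ through a large branching factor also appears there. The closest precedent for our search along long paths is the group Steiner algorithm of Hajiaghayi and Yun [10]. It describes a tour by nested intervals with length budgets and charges the choice of waypoints to drops in ball size. Sparse covers are due to Awerbuch and Peleg [1], and decompositions under a changing mixture of two metrics appear in [9]. Centers at geometric cost levels, chosen in order of length, are used in [7]. We use the ellipsoid method as in [2, 3]. From [4] we take the plan of estimating the optimal root distances by linear programming and then applying conditional probabilities.

## 2 Relaxation

Logarithms are binary. We assume that $k$ exceeds a large absolute constant, since otherwise [4] gives a constant ratio. Put
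$$L=\lceil\log k\rceil,\quad b=\lfloor\tfrac1{10}\log L\rfloor,\quad D=2^b,\quad J=b^2,\quad M=D^4,\quad \alpha=\frac{L\log J}{J}.$$
Thus $D=\Theta(L^{1/10})$, every fixed power of $J$ is $o(D)$, and the claimed ratio is $O(\alpha)$.

We use the ellipsoid method in the following form [8, Chapter 6]. Suppose a polynomial-time procedure, given a rational point, either accepts it or returns a linear inequality that it violates. Suppose also that the dimension and the encoding lengths of these inequalities are bounded by a fixed polynomial in the instance size. Then in polynomial time we can find either an accepted point or a list of returned inequalities with no common solution.

**Deadlines:** Until the proof of Theorem 4.1, fix a budget $C>0$ and, for each terminal, a *deadline* $\gamma_t$ that is an integer power of two. A tree containing $r$ *serves* $t$ if it contains $t$ and $\ell_T(r,t)\le\gamma_t$. A *certificate* is a nonzero vector $y\ge0$ on $S$ such that every tree of cost at most $C$ serves $y$-weight at most $y(S)/2$. We will find either a certificate or a solution of value $O(\alpha)(C+\sum_t w(t)\gamma_t)$. Scaling $c$, $w$ and $C$ together, assume $C=2^L$.

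A terminal $t$ is *$a$-close* to a vertex $v$ if some $t$–$v$ path $p$ has $c(p)/a+\ell(p)/\gamma_t\le4$. One shortest path computation tests this. Such a path has cost at most $4a$ and length at most $4\gamma_t$. Conversely, a walk of cost at most $2a$ and length at most $2\gamma_t$ establishes closeness.

Set $\gamma_r=0$. Let $\delta(t)$ be the least integer $j\ge0$ such that $t$ is $2^j$-close to some $t'\in S\cup\{r\}$ with $\gamma_{t'}\le\gamma_t/L$. Fix a witnessing path, the *exit path* of $t$. If no $j\le L$ qualifies, no tree of cost at most $C$ serves $t$, and the indicator of $t$ is a certificate. So assume $\delta(t)\le L$ for all $t$. A *request* is a pair $(t,j)$ with $0\le j<\delta(t)$, and $j$ is its *level*. The *class* of $t$ is $q(t)=\lfloor\log_L\gamma_t\rfloor$.

**Templates:** A *template* is a finite rooted tree in which the children of each inner node are partitioned into groups called *options*. Each node carries a set of requests, and all nodes that carry a request $a$ have the same depth $g(a)$. The root has depth $0$. A *realization* chooses one option at the root and, recursively, a realization below each child in that option. It *covers* the requests carried by its nodes. We write $a\in F$ if $F$ covers $a$.

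LEMMA 2.1. *Given a template and weights $\eta\ge0$ on the requests, we can find, in time polynomial in their size, a realization $F$ such that every realization $F'$ satisfies*
$$\sum_{a\in F}\eta(a)\ \ge\ \sum_{a\in F'}\frac{\eta(a)}{g(a)+1}.$$

*Proof.* Let $f(a)=\eta(a)/(g(a)+1)$. Given a node $\nu$ of depth $g$ and a set $U$ of requests, we compute a realization $R$ of the subtree at $\nu$ such that every realization $R'$ of that subtree satisfies
$$\sum_{a\in R\cap U}(g(a)-g+1)f(a)\ \ge\ f(R'\cap U).\tag{1}$$
For each option $\nu_1,\dots,\nu_m$, compute $R_1,\dots,R_m$ in turn, calling $\nu_s$ with $U_s=U\setminus(R_1\cup\dots\cup R_{s-1})$. Return the option that maximizes the left side of (1). Each node is called once.

Requests carried by $\nu$ contribute equally to both sides, which also settles the case of a leaf. For the remaining requests, consider the option used by $R'$, with parts $R'_1,\dots,R'_m$. Let $Z=U\cap\bigcup_sR_s$. By induction,
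$$\sum_{a\in Z}(g(a)-g)f(a)\ \ge\ \sum_s f(R'_s\cap U_s)\ \ge\ f\Big(\big(U\cap\textstyle\bigcup_sR'_s\big)\setminus Z\Big).$$
Adding $f(Z)$ to both sides gives (1). Apply (1) at the root with $U$ the set of all requests. □

We use two families of templates. Each template has a *level* $i\le L$ and a *price* $\kappa\ge2^i$, which its realizations inherit. Each realization $F$ determines a connected subgraph of cost at most $\kappa(F)$ with a distinguished vertex, its *hub*. The following will hold.

> $(*)$ If $F$ has level $i$ and covers $(t,j)$, then $j\le i-J$, and $t$ is $(2^j/J)$-close to a vertex of $F$ that is within length $12\gamma_t$ of the hub in $F$.

**Spine Templates:** Let $h=\lceil D/b\rceil+1$ and $N=D^h$, so that $h\le D$ and $N\le4^D$. Choose a level $i\in[J,L]$, a vertex $o$, and a multiplier $\lambda=2^p/L^{q+1}$, where $p\in\{0,\dots,L\}$ and $q$ is the class of a terminal. Let $d$ be the shortest path metric of $c+\lambda\ell$, let $B(\cdot,\cdot)$ denote its closed balls, and put $\mu=2^i/N$.

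Call $x\in B(o,2^i)$ *thick* if
$$|B(o,2^{i+1})|\le n^{1/D^2}\,|B(x,\mu/2)|.$$
Let $Y$ be a maximal set of thick vertices at pairwise distance greater than $\mu$. Their balls of radius $\mu/2$ are disjoint subsets of $B(o,2^{i+1})$, so $|Y|\le n^{1/D^2}$.

A *label* is a triple $(u,v,A)$ with $u,v\in Y$, an integer $0\le A\le4N$, and $d(u,v)\le A\mu$. There is one template for each choice of root label. A node of depth less than $h$ with label $(u,v,A)$ has one option for each sequence of labels
$$(u_0,u_1,A_1),\dots,(u_{D-1},u_D,A_D)\quad\text{with}\quad u_0=u,\quad u_D=v,\quad \textstyle\sum_sA_s\le A.$$
A node of depth $g$ with label $(u,v,A)$ carries the request $(t,j)$ if
$$J\le i-j\le D,\qquad g=\lceil(i-j)/b\rceil+1,\qquad 4\cdot2^i/\lambda\le\gamma_t,$$
and $t$ is $(2^j/J)$-close to $v$.

The subgraph of a realization joins the two vertices of each leaf label by a $d$-shortest path. This gives a walk of $(c+\lambda\ell)$-length at most $4\cdot2^i$ through the vertices of all its labels. Its first vertex is the hub, and the price is $4\cdot2^i$. The walk has $\ell$-length at most $4\cdot 2^i/\lambda$, so $(*)$ holds. The number of nodes in the template is at most
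$$(h+1)\big(D\,|Y|^D(4N+1)^D\big)^h\le n\,2^{O(D^3)}.$$
This is polynomial because $D^3\le L$.

**Bush Templates:** We first recall the sparse cover construction of [1].

LEMMA 2.2. *Given a metric on $V$ and a nonempty $X\subseteq V$, we can find in polynomial time clusters $X_s\subseteq X$ with pivots $o_s\in X_s$ such that $\sum_s|X_s|\le n^{1/J}|X|$, each $X_s$ lies within distance $6J$ of $o_s$, and every nonempty subset of $X$ of diameter at most $6$ lies in a cluster.*

*Proof.* Start with $U=X$. Pick $o\in U$ and the least integer $a\ge0$ with $|U\cap B(o,6a+6)|\le n^{1/J}|U\cap B(o,6a)|$. Then $a<J$. Output $U\cap B(o,6a+6)$ with pivot $o$, delete $B(o,6a)$ from $U$, and repeat. The deleted sets are disjoint, which gives the size bound. A set of diameter at most $6$ lies in the cluster that is output when it first loses a vertex. □

Choose a deadline value $\gamma$ and a level $i\in[2J,L]$. Let $d_{j'}$ be the shortest path metric of $c/2^{j'}+J^2\ell/\gamma$. For each cluster $X$, with pivot $o$, of the cover of $V$ under $d_i$, there is a template with root $(X,o,i)$.

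A node $(X,o,j')$ with $j'>i-2J$ has a single option, consisting of two auxiliary nodes. Each auxiliary node has one option for each cluster $X'$, with pivot $o'$, of the cover of $X$ under $d_{j'-1}$. That option is the single node $(X',o',j'-1)$. A leaf $(X,o,i-2J)$ has depth $4J$. It carries the request $(t,i-J)$ if $\gamma_t=\gamma$ and $t$ is $(2^{i-J}/J)$-close to $o$.

The subgraph of a realization joins the pivot $o$ of each inner node $(X,o,j')$ to the two chosen pivots $o'$ by $d_{j'}$-shortest paths. Since $o'\in X$, each such path has cost at most $6J2^{j'}$ and length at most $6\gamma/J$. There are $2^{i-j'+1}$ paths for each of the $2J$ values of $j'$. So we may take the price $24J^22^i$, and $(*)$ holds with the root's pivot as hub. The clusters with a given $j'$ have total size at most $n(2n^{1/J})^{2J}=4^Jn^3$. As $4^J\le k$, the template has polynomial size.

There are polynomially many templates in the two families.

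**LP Formulation:** There is a variable $z(F)$ for each realization of each template. The variable $\beta(t,j)$ lets a request go uncovered, and the variables $s(v,j)$, for $v\in V$ and $0\le j<L$, pay for merges at level $j$. All variables are non-negative.

$$(P)\quad\min\ \sum_F\kappa(F)z(F)+\sum_{v,j}2^js(v,j)$$
subject to:
$$\begin{array}{rcll}
\sum_{F\ni(t,j)}z(F)+\beta(t,j)&\ge&x(t)&\text{for all requests }(t,j)\\[2pt]
\sum_{v:\ t\text{ is }2^j\text{-close to }v}\ s(v,j)&\ge&\beta(t,j)+x(t)/J&\text{for all requests }(t,j)\\[2pt]
\sum_j\beta(t,j)&\le&(L/J)\,x(t)&\text{for all }t\in S\\[2pt]
x(t)&\ge&1&\text{for all }t\in S.
\end{array}$$

For $S'\subseteq S$, the *discounted* program $(P_{S'})$ differs in two ways. The coefficient of $z(F)$ in the first constraint is $1/(g(t,j)+1)$, with depth measured in the template of $F$. Also, $x(t)\ge1$ is imposed only for $t\in S'$. Put $\Lambda=60LC/J$.

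## 3 Fractional Solution

Fix a tree $T$ containing $r$ with $c(T)\le C$, and let $S'$ be the set of terminals it serves. We construct a solution of $(P_{S'})$ of value at most $\Lambda$. Until Lemma 3.5, only terminals of $S'$ are considered. The *route* of $t$ is the path from $t$ to $r$ in $T$.

**Path Decomposition:** Grow a subtree of $T$ from $\{r\}$, treating the classes in increasing order. Within a class, repeatedly take the unconnected terminal whose path in $T$ to the current subtree costs most, and add that path $P$. This terminal is the *owner* of $P$, and its class is $q(P)$. The vertices of $P$ are the new vertices only, while $c(P)$ counts all the new edges. The *top* of a part of $P$ is its vertex nearest $r$.

We have $\sum_Pc(P)\le C$ and $\ell(P)<L^{q(P)+1}$. The route of $t$ meets paths in reverse order of creation, so their classes are non-increasing and at most $q(t)$. The owner of a path of class at most $q(t)-2$ has deadline at most $\gamma_t/L$.

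LEMMA 3.1. *For every request $(t,j)$, the route of $t$ meets a path of cost greater than $2^j/D$. It reaches the first such path within cost $2\cdot2^j/D$.*

*Proof.* Follow the route to the first vertex $v$ that is $r$, or lies on a path of cost greater than $2^j/D$, or lies on a path of class at most $q(t)-2$. The paths met before $v$ belong to at most two classes. Let $P_1,\dots,P_m$ be those of one class, in the order met. When $P_m$ was added, the owner of $P_1$ was a candidate, and its path to the current subtree contained the whole part of the route in $P_1,\dots,P_m$. That part therefore costs at most $c(P_m)\le2^j/D$. Hence $v$ is reached within cost $2\cdot2^j/D$.

Suppose $v$ is not on a path of cost greater than $2^j/D$. Then either $v=r$, or we can continue down the path of $v$ to an owner with deadline at most $\gamma_t/L$. The resulting walk has cost at most $3\cdot2^j/D$ and length at most $2\gamma_t$. This contradicts $j<\delta(t)$. □

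Let $P(t,j)$ be this first path and $v(t,j)$ the vertex at which the route enters it. The request is *long* if $c(P(t,j))\ge2^{j+M}$, and *short* otherwise.

For a path $P$ of positive cost, put $\lambda_P=2^{\lfloor\log c(P)\rfloor}/L^{q(P)+1}$. The *position* of a vertex of $P$ is its $(c+\lambda_P\ell)$-distance from the top, measured along $P$. The whole path has $(c+\lambda_P\ell)$-length at most $2c(P)$. For an integer $j$, a *$j$-segment* is a nonempty set consisting of all vertices of $P$ with position in an interval $[a2^j,(a+1)2^j)$, $a\in\mathbb Z$. There are at most $2c(P)/2^j+1$ of them.

Let $\sigma(t,j)$ be the $j$-segment containing $v(t,j)$, and let $m(t,j)$ be its top. This vertex lies on the route within cost $2^{j+1}$ of $t$, so $t$ is $2^j$-close to it. As $j$ increases, $m(t,j)$ moves weakly toward $r$.

The segment $\sigma(t,j)$ determines $\sigma(t,j+1)$, which we call its *parent*, whenever both are defined. Indeed, if $c(P(t,j))>2^{j+1}/D$, the parent is the $(j+1)$-segment containing $\sigma(t,j)$. Otherwise it depends only on the route above the top of $P(t,j)$.

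Call a $j$-segment of $P$ *short* if $2^j/D<c(P)<2^{j+M}$. For each $P$ this holds for $O(M)$ values of $j$, and the corresponding numbers $2^j$ sum to at most $2Dc(P)$. Therefore
$$\sum_j2^j\cdot\#\{\text{short }j\text{-segments}\}=O(MC).\tag{2}$$

**Long Requests:** A vertex $x$ of $P$ is *steep at level $j$* if, in the metric of $c+\lambda_P\ell$ on $G$,
$$|B(x,2^{j+D+2})|>n^{1/D^2}\,|B(x,2^{j-2D-1})|.$$
The logarithms of the ratios of these ball sizes telescope, and their sum over $j$ is at most $(3D+3)\log n$. So each vertex is steep at no more than $6D^3$ levels. A long request $(t,j)$ is *rough* if every vertex of the $(j-b)$-segment containing $v(t,j)$ is steep at level $j$.

LEMMA 3.2. *There are weights $z$ on spine realizations, of total price at most $48LC/J$, that give discounted coverage at least $1$ to every long request that is not rough.*

*Proof.* Consider a level $i\in[J,L]$, a path $P$ with $c(P)\ge2^i$, and an $i$-segment $\sigma$ of $P$ with top $o$. Use the templates for $(i,o,\lambda_P)$. Skip $\sigma$ if it has no thick vertex.

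Otherwise split the interval of $\sigma$ into $N$ intervals of length $\mu$. Let $x_0$ be the first thick vertex of $\sigma$. For $1\le a\le N$, let $x_a$ be its last thick vertex in the first $a$ intervals, or $x_0$ if there is none. Choose $y_a\in Y$ within distance $\mu$ of $x_a$, and put $A_a=\lceil d(y_{a-1},y_a)/\mu\rceil$. The $x_a$ occur in order along $\sigma$, so $\sum_aA_a\le N+2N+N=4N$.

Take the labels $(y_{a-1},y_a,A_a)$ as leaves, and repeatedly merge $D$ consecutive labels, adding their budgets. This gives a realization $F_\sigma$ whose nodes of depth $g$ correspond to intervals of length $2^{i-gb}$. Add $4/J$ to $z(F_\sigma)$. Since $P$ has at most $3c(P)/2^i$ segments of level $i$, the total price is at most $48LC/J$.

Now let $(t,j)$ be long and not rough. Let $P=P(t,j)$ and $j+J\le i\le j+D$, so that $2^i\le c(P)\le 2^L$. Let $\sigma$ be the $i$-segment containing $v(t,j)$. We claim that $F_\sigma$ exists and covers $(t,j)$. First, $\lambda_P\ge2^{j+M}/(L\gamma_t)$, so
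$$4\cdot2^i/\lambda_P\le4L\,2^{D-M}\gamma_t\le\gamma_t.$$
Next, the $(j-b)$-segment containing $v(t,j)$ has a vertex $x$ that is not steep at level $j$. This vertex is thick, because $B(o,2^{i+1})\subseteq B(x,2^{j+D+2})$ and $\mu/2\ge2^{j-2D-1}$.

Let $g=\lceil(i-j)/b\rceil+1\le h$, so that $i-gb\le j-b$. Consider the node of depth $g$ whose interval contains $x$, and let $y_a$ be the second vertex of its label. Then $x_a$ lies in that interval, and hence in the same $(j-b)$-segment as $v(t,j)$. Thus $d(v(t,j),y_a)\le2^{j-b}+\mu\le2\cdot2^j/D$. By Lemma 3.1, $t$ reaches $y_a$ within cost $4\cdot2^j/D\le2^j/J$ and length $2\gamma_t$. This proves the claim.

Finally, $g+1\le(i-j)/b+3\le2(i-j)/b$. The discounted coverage of $(t,j)$ is therefore at least
$$\frac4J\sum_{a=J}^{D}\frac b{2a}\ \ge\ \frac2b\ln\frac DJ\ \ge\ 1.\qquad\square$$

**Short Requests:** A request $(t,j)$ is *smooth* if

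- (i) $j\ge J$ and $j+J+M<\delta(t)$;
- (ii) $(t,j')$ is short for all $j'\in[j-J,j+J]$;
- (iii) the part of the route between $m(t,j-J)$ and $m(t,j+J)$ has length at most $\gamma_t/J^2$.

LEMMA 3.3. *There are weights $z$ on bush realizations, of total price $O(J^5MC)$, that give discounted coverage at least $1$ to every smooth request.*

*Proof.* Fix $j$ and $\gamma$, put $i=j+J$, and consider the terminals $t$ with $\gamma_t=\gamma$ for which $(t,j)$ is smooth. For $j'\in[j-J,i]$, call their segments $\sigma(t,j')$ *used*, and let $n_{j'}$ be the number of used $j'$-segments. For a used $j'$-segment $\sigma$, let $Z(\sigma)$ be the set of vertices $m(t,j-J)$ over these terminals with $\sigma(t,j')=\sigma$. Each such vertex reaches the top of $\sigma$ within cost $2^{j'+1}$ and length $\gamma/J^2$. So $Z(\sigma)$ has $d_{j'}$-diameter at most $6$.

We form a binary hierarchy of groups. At level $j-J$, each used segment $\sigma$ has one group, with vertex set $Z(\sigma)$. For a used $(j'+1)$-segment, pair up the groups of its child segments, leaving at most one unpaired. Each pair, and the unpaired group if there is one, becomes a group of this segment. Its vertex set is the union of those of its members. If $n'_{j'}$ is the number of groups at level $j'$, then $n'_{j'+1}\le n'_{j'}/2+n_{j'+1}$. Hence
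$$2^in'_i\le\sum_{j'=j-J}^{i}2^{j'}n_{j'}.\tag{3}$$

Each group of level $i$ yields a realization of a bush template for $(\gamma,i)$. Working downward, assign to each group a cluster containing its vertex set. Lemma 2.2 provides one, since that set has diameter at most $6$ and lies in the cluster assigned one level up, or in $V$ at the top. A group with one member uses it under both auxiliary nodes.

For each of our terminals, $m(t,j-J)$ lies in a leaf cluster of one of these realizations. So $t$ reaches the pivot of that leaf within cost $(6J+2)2^{j-J}\le2^j/J$ and length $2\gamma$, and $(t,j)$ is covered. Add $4J+1$ to the weight of each realization. The price is $O(J^3)2^in'_i$.

It remains to sum (3) over $j$ and $\gamma$. Suppose $t$ uses a $j'$-segment of $P$. Then $q(P)\ge q(t)-1$. Otherwise $t$ would be $2^{j'+M}$-close to the owner of $P$, because $c(P)<2^{j'+M}$, and this contradicts (i). So $q(t)\in\{q(P),q(P)+1\}$, which leaves $O(\log L)=O(J)$ values of $\gamma$. There are at most $2J+1$ values of $j$. All used segments are short, so (2) bounds the total price by $O(J^5MC)$. □

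LEMMA 3.4. *The program $(P_{S'})$ has a solution of value at most $\Lambda$.*

*Proof.* Let $x$ be the indicator of $S'$, and take $z$ from Lemmas 3.2 and 3.3. Set $\beta(t,j)=1$ if $t\in S'$ and the request is rough, or is short but not smooth. Set $\beta=0$ otherwise. The first constraint then holds.

For the third constraint, fix $t$ and split its levels into maximal runs on which $P(t,\cdot)$, and hence $v(t,\cdot)$, is constant. The long requests of a run form an initial interval. If $(t,j)$ is long, its run extends at least to $\min\{j+M,\delta(t)-1\}$. So at most $L/M+1$ runs contain long requests. We count the levels with $\beta=1$.

- At most $6D^3(L/M+1)$ requests are rough, since $v(t,j)$ is steep at each rough level $j$.
- At most $2J+M$ requests fail (i).
- At most $2J(L/M+1)$ short requests satisfy (i) and fail (ii).
- At most $2J^3$ requests satisfy (i) and fail (iii), since each edge of the route lies between $m(t,j-J)$ and $m(t,j+J)$ for at most $2J$ values of $j$.

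The total is $O(L/D+M)$, which is at most $L/J$.

For the second constraint, add $1/J$ to $s(v,j)$ for the top $v$ of every $j$-segment of every path with $c(P)>2^j/D$. This costs at most $(2L+2D)C/J$. Add a further $1$ if the segment is short, or is $\sigma(t,j)$ for a rough request. Since $t$ is $2^j$-close to $m(t,j)$, the constraint holds. By (2), the short segments cost $O(MC)$.

To bound the cost of the rough requests, fix $P$. Give each vertex $x$ of $P$ a mass $\omega(x)$, equal to the total $(c+\lambda_P\ell)$-length of its incident edges on $P$. The total mass is at most $4c(P)$. Every $(j-b)$-segment other than the first and the last has mass at least $2^j/D$, because the edges incident to it span its interval. Each segment $\sigma(t,j)$ of a rough request contains a $(j-b)$-segment all of whose vertices are steep at level $j$. So these segments cost at most
$$\sum_{j:\ 2^{j+M}\le c(P)}\Big(2\cdot2^j+D\sum_{x\text{ steep at }j}\omega(x)\Big)\ \le\ c(P)+D\cdot6D^3\cdot4c(P).$$
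Over all paths this is $O(MC)$. The value of the solution is at most $50LC/J+O(J^5MC)\le\Lambda$. □

LEMMA 3.5. *In polynomial time we can find either a certificate or a solution of $(P)$ of value at most $2\Lambda$ with polynomially many nonzero variables.*

*Proof.* In the dual of $(P)$, let $\eta(t,j)$ correspond to the first constraint and $y(t)$ to the last. The objective is $y(S)$. Each realization gives a dual constraint $\sum_{a\in F}\eta(a)\le\kappa(F)$. The other dual constraints are polynomially many, and they are the same for $(P)$ and every $(P_{S'})$.

Run the ellipsoid method on the dual constraints together with $y(S)\ge2\Lambda$. At a query point, check the explicit constraints first. Then apply Lemma 2.1 to each template and check the constraint of the realization found. Accept if nothing is violated.

By Lemma 2.1, an accepted point is feasible for the dual of every $(P_{S'})$, where its value is $y(S')$. By Lemma 3.4 and weak duality, $y(S')\le\Lambda\le y(S)/2$ whenever $S'$ is the set served by a tree of cost at most $C$. So $y$ is a certificate.

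If no point is accepted, restrict $(P)$ to the realizations encountered. The restricted dual is feasible at $0$ and has value at most $2\Lambda$. Solving the restricted primal gives the required solution. □

## 4 Rounding and Derandomization

Take a solution of $(P)$ from Lemma 3.5. Dividing $x(t)$ and $\beta(t,\cdot)$ by $x(t)$, we may assume $x(t)=1$. A request is *bad* if $\beta(t,j)\ge1/2$, and *good* otherwise. A good request is covered by $z$-weight at least $1/2$, and each terminal has at most $H=2L/J$ bad requests. For $0\le j\le L$ define
$$\phi_j(t)=\gamma_t\big(H+\#\{\text{bad requests }(t,j')\text{ with }j'\ge j\}\big).$$
This is non-increasing in $j$ and lies in $[H\gamma_t,2H\gamma_t]$.

**Centers:** At each level $j$, scan the good requests and the bad requests separately, in increasing order of $\phi_j$. A request $(t,j)$ becomes a *center* unless there are an earlier center $(u,j)$ of the same kind and a vertex $v$ to which both $t$ and $u$ are $2^j$-close. Distinct centers of one kind and level involve disjoint sets of variables $s(v,j)$ in the second constraint. Hence
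$$\sum_{\text{bad centers }(u,j)}2^j\le4\Lambda,\qquad\sum_{\text{good centers }(u,j)}2^j\le2J\Lambda.\tag{4}$$

For $j<\delta(t)$, the *$j$-link* of $t$ is empty if $(t,j)$ is a center, and is otherwise the walk from $t$ through $v$ to $u$. In both cases it ends at a center $(u,j)$ with $\phi_j(u)\le\phi_j(t)$, and so $\gamma_u\le2\gamma_t$. For $\delta(t)\le j\le L$, the $j$-link is the exit path of $t$. Every $j$-link of $t$ has cost at most $8\cdot2^j$ and length at most $12\gamma_t$.

List the realizations in the support of $z$ that cover a good center, in non-decreasing order of level. If $F$ covers the good center $(u,j)$, property $(*)$ gives a *connector* from $u$ to $F$ of cost at most $4\cdot2^j/J$. Through it, $u$ reaches the hub within length $16\gamma_u$. If $F$ has level $i$, its *leader* is the terminal with least $\phi_i$ among the good centers it covers.

**The Network:** Suppose some of the listed realizations are *selected*. A good center is *missed* if no selected realization covers it. We buy:

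- (a) the $0$-link of every terminal;
- (b) every selected $F$, together with its leader's connector to $F$ and its leader's $i$-link, where $i$ is the level of $F$;
- (c) for each good center that is not missed, its connector to the last selected realization that covers it;
- (d) for each bad or missed center $(u,j)$, the $(j+1)$-link of $u$.

For each terminal $t$ we build a walk, its *trail*, in stages $0,\dots,L$. The centers *on* the trail are those at which its links end. Stage $0$ takes the $0$-link of $t$. Stage $i\ge1$ applies the first applicable rule below.

1. If a selected realization of level $i$ covers a good center on the trail, let $(u,j)$ be such a center of lowest level. Let $F$ be the last selected realization of level $i$ that covers it. Delete everything after $(u,j)$ and append a *jump*: go from $u$ to the hub of $F$, then to the leader of $F$, and then along the leader's $i$-link.
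2. If the trail ends at a center $(u,i-1)$, append a *step*: the $i$-link of $u$.
3. Otherwise leave the trail unchanged.

After stage $i$, the trail ends either with an exit path or at a center of level $i$, which we denote $\pi_i(t)$. This outcome depends only on the selection at levels at most $i$. After stage $L$ the trail ends with an exit path. Let $U_t$ be the number of levels $j$ for which $\pi_j(t)$ exists and is missed, and put
$$\Psi=\sum_{F\text{ selected}}\kappa(F)+\sum_{(u,j)\text{ missed}}2^j+\sum_{t\in S}w(t)\gamma_tU_t.$$

LEMMA 4.1. *From any selection we obtain in polynomial time a solution of value $O\big(\Psi+\Lambda+(L/J)\sum_tw(t)\gamma_t\big)$.*

*Proof.* Part (a) costs at most $8k\le8C$. Part (b) costs $O(\kappa(F))$ for each selected $F$. By (4), part (c) costs $O(\Lambda)$ and part (d) costs $O(\Lambda+\Psi)$.

We next check that every final trail has been bought. A center $(u,j)$ on the final trail of $t$ has been on the trail since stage $j$, so it is $\pi_j(t)$. If it is bad or missed, the trail leaves it by a step, which was bought in (d). Otherwise, let $F$ be the last selected realization covering it. At the stage of $F$, the trail was cut at this center, since a lower cut would have removed it. No later cut occurs at or below it. So the trail leaves it by the jump through $F$, which was bought in (b) and (c).

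Along the trail, the values $\phi_j(u)$ of the centers do not increase. For a step this follows from the definition of links. For a jump from $(u,j)$ through a leader $u^*$ to a center $(u',i)$, we have
$$\phi_i(u')\le\phi_i(u^*)\le\phi_i(u)\le\phi_j(u).$$
The first value is at most $\phi_0(t)\le2H\gamma_t$. So all centers and leaders used have deadline at most $2\gamma_t$, and every step and jump has length $O(\gamma_t)$.

Each jump advances at least $J$ levels, so there are at most $L/J$ jumps. At most $U_t$ steps leave missed centers. A step from a bad center $(u,j)$ has length at most $12\gamma_u$, and $\phi_{j+1}(u)=\phi_j(u)-\gamma_u$. These steps therefore have total length at most $24H\gamma_t$. Altogether the trail has length $O(\gamma_t(L/J+U_t))$, which is always $O(L\gamma_t)$.

The trail ends at $r$ or at a terminal with deadline at most $2\gamma_t/L$. In the latter case, continue along that terminal's trail, and so on. Deadlines strictly decrease, so we reach $r$. The additional length is $\sum_{a\ge1}O(L)(2/L)^a\gamma_t=O(\gamma_t)$. Return a shortest path tree from $r$, with respect to $\ell$, in the bought subgraph. □

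LEMMA 4.2. *A selection with $\Psi=O(\Lambda\log J)+(L/J)\sum_tw(t)\gamma_t$ or less can be found in deterministic polynomial time.*

*Proof.* Let $\theta=2\lceil\log J\rceil$. Consider selecting each listed $F$ independently with probability $\min\{1,\theta z(F)\}$. A good center is then missed with probability at most $e^{-\theta/2}\le1/J$.

We fix the choices in list order, using a pessimistic estimator for $\Psi$. For the first two sums in $\Psi$, use their conditional expectations. For each $t$ and $0\le j<L$, estimate the probability that $\pi_j(t)$ exists and is missed as follows. While some realization of level at most $j$ is undecided, use $1/J$. Afterwards the outcome of stage $j$ is known, and we use the exact conditional probability, which is an explicit product.

When a term changes from the first form to the second, all realizations covering $\pi_j(t)$ are still undecided, because by $(*)$ their levels exceed $j$. So the new value is at most $1/J$, and the change does not increase the estimator. Apart from these changes, the estimator before a decision is the weighted average of its two possible values afterwards, and we choose the smaller.

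By (4), the estimator starts at no more than $2\theta\Lambda+2\Lambda+(L/J)\sum_tw(t)\gamma_t$. At the end it equals $\Psi$. □

Since $\Lambda\log J=60\alpha C$, Lemmas 3.5, 4.1 and 4.2 give the promised algorithm for fixed deadlines. It returns either a certificate or a solution of value $O(\alpha)(C+\sum_tw(t)\gamma_t)$. It remains to find the deadlines.

THEOREM 4.1. *COST-DISTANCE in undirected graphs, with $k$ terminals and arbitrary non-negative rational edge costs, edge lengths and terminal weights, has a deterministic polynomial-time approximation algorithm with ratio $O(\log k\cdot\log\log\log k/(\log\log k)^2)$.*

*Proof.* Scale the instance to have integer data. We may assume $\mathrm{OPT}>0$, since a solution of value zero can be found by shortest paths in the subgraph of zero-cost edges. We may also assume $w(S)>0$, since otherwise the problem is Steiner tree, which has a $2$-approximation. We try every power of two $C$ from $1$ to $2(c(E)+w(S)\ell(E))$ and return the best solution found.

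For each $C$, run the ellipsoid method on vectors $\xi\in\mathbb Q^S$, which estimate the optimal root distances. If $\xi$ violates one of the inequalities $0\le\xi_t\le\ell(E)$ or $\sum_tw(t)\xi_t\le C$, return that inequality. Otherwise let $\gamma_t$ be the least power of two that is at least $\max\{4\xi_t,\,C/w(S)\}$. Then $\sum_tw(t)\gamma_t\le10C$. Run the algorithm for these deadlines. If it returns a solution, that solution has value $O(\alpha C)$, and we accept. If it returns a certificate $y$, return the inequality
$$\sum_{t\in S}\frac{y(t)}{\gamma_t}\,\xi'_t\ \ge\ \frac{y(S)}2\tag{5}$$
in the variables $\xi'$. The point $\xi$ violates it, since $\xi_t\le\gamma_t/4$. The inequality depends on $\xi$ only through the deadlines, so its encoding length is bounded by a fixed polynomial in the instance size.

Now suppose $\mathrm{OPT}\le C<2\,\mathrm{OPT}$. Let $T^*$ be an optimal tree and put $\xi^*_t=\ell_{T^*}(r,t)$. Since $c(T^*)\le C$, every certificate places weight at least $y(S)/2$ on terminals with $\xi^*_t>\gamma_t$. So $\xi^*$ satisfies every inequality (5), as well as the explicit ones. The returned inequalities thus have a common solution, and the ellipsoid method must reach an accepted point. This gives a solution of value $O(\alpha)\,\mathrm{OPT}$. □
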